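\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\tr}{tr}

\title{Incremental cutting-plane method without regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the incremental cutting-plane method for a sum of $m$ convex functions of $n$ variables when its regularization is weak or absent. Without regularization the non-incremental method is Kelley's method, which can need $\exp(\Omega(n))$ iterations. We prove that evaluating one random component per iteration, drawn with replacement, stabilizes the method by itself. Under a mild condition on the oracle, a fixed relative accuracy $\eta$ is reached in $O(1/\eta)$ passes as soon as $m\ge\exp(n^{o(1)})$. This holds for all step sizes above an explicit bound, including infinity, and for every way of breaking ties. Full-step, cyclic and permutation schedules can need $\exp(\Omega(n))$ passes on the same instances. We then show that occasionally lowering two cuts, one by a random amount, makes the unregularized method polynomial. It needs $\widetilde O(m+n^2/\eta^3)$ component evaluations and only two stored cuts per component.
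\end{abstract}

\section{Introduction}

This paper is about minimizing a sum $f=f_1+\dots+f_m$ of convex functions over a compact convex set in $\mathbb R^n$, where each component is known through its values and subgradients. Lagrangian duals of decomposable problems have this form.

The cutting-plane method \cite{CG,Kelley} replaces each component by the maximum of its known cuts and moves to a minimizer of the resulting model. It has no parameters, and over a polyhedron each step is a linear program. It is also unstable. An example of Nemirovski and Nesterov shows that constant accuracy can take $\exp(\Omega(n))$ iterations \cite[Section 3.3.2]{Nesterov}. The usual remedies change how the next point is chosen, by means of a proximal term \cite{Kiwiel}, a projection onto a level set \cite{LNN} or a quadratic constraint \cite{DT}.

Sugishita, Grothey and McKinnon \cite{SGM} studied a proximal cutting-plane method that evaluates only some components in each iteration. Their error bound is proportional to the step size, so it says nothing when the regularization is weak. In their experiments, however, the incremental method tolerated large step sizes much better than the full-step method, which evaluates every component. They suggested that the incremental update itself reduces instability. We ask whether it can replace the regularization altogether.

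It can, for the right schedule. Theorem \ref{main} concerns their algorithm with one uniformly random component per iteration and no deletion of cuts. After $2\tau$ passes the relative error is at most $7/\tau$, even with an infinite step size, provided that
\[
\log m\ge c\,\tau^{16}\,2^{10\sqrt{\log_2 n}}
\]
and the oracle satisfies a mild condition. In particular, splitting a single function into identical copies lowers the cost of Kelley's method at fixed accuracy from $\exp(\Omega(n))$ to $\exp(n^{o(1)})$ evaluations. Proposition \ref{lower} shows that schedules based on permutations remain exponential. Theorem \ref{poly} gives a polynomial bound for a variant that occasionally lowers cuts at random. To our knowledge, these are the first bounds subexponential in $n$, for general convex functions, for methods that always move to an arbitrary minimizer of a cutting-plane lower model.

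The stabilization comes from the components that the random schedule has neglected. At any time, some components have exactly two cuts, both recent, and their models have kinks where these cuts cross. Successive iterates nearly minimize the same model, so they cannot cross many kinks. This does not force them to be close together, since they may move in directions along which the recent cuts keep their order. Most of the proof is devoted to such motion.

Earlier analyses of incremental methods with lower models rely on curvature supplied from outside. It comes from a proximal term in incremental bundle methods \cite{ES,vAF}, from strong convexity in \cite{LJSP,Mairal}, and from barriers in \cite{Dong}. We do not improve the best evaluation counts of stabilized methods. Our proofs borrow the be-the-leader inequality \cite{KV}, the log-determinant potential \cite{HAK}, Maurey's sampling argument \cite{Pisier}, and the fact that a sequence looks stationary at a random scale \cite{FKT}.

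Section \ref{s2} treats the unmodified method and the lower bound, and Section \ref{s3} the polynomial variant. Section \ref{s4} concludes. The appendix contains the sampling estimates.

\section{Cutting-plane methods}\label{s2}

We consider the problem
\[
f^*=\min_{x\in X}f(x),\qquad f=\sum_{i=1}^m f_i .
\]
\begin{assumption}\label{a1}\
\begin{enumerate}
\item $X\subset\mathbb R^n$ is compact and convex, with nonempty interior and diameter $D$.
\item Each $f_i$ is convex on $X$. At $z\in X$ its oracle returns a fixed subgradient $g_i(z)$, and hence the cut $\ell_i^z(x)=f_i(z)+g_i(z)^T(x-z)$.
\item For each $i$, the numbers $\ell_i^z(x)$ with $z,x\in X$ lie in an interval of length $\omega>0$.
\end{enumerate}
\end{assumption}
If subgradients have norm at most $C$, as in \cite{SGM}, one can take $\omega=2CD$. We have $f-f^*\le m\omega$ on $X$, and we measure errors relative to $m\omega$.

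Iterations $pm,\dots,(p+1)m-1$ form \emph{pass} $p$. We write $\avg$ for a uniform average, and $y_+$ and $y_-$ for the positive and negative parts of $y$. Constants in $O(\cdot)$ are absolute.

\subsection{Algorithm}

We abbreviate $\ell_{i,k}=\ell_i^{x_k}$. This cut is defined for every $i$, although only one of them is computed.

\begin{algo}\label{alg1}\
\begin{enumerate}
\item Choose $x_0\in X$ and step sizes $t_k\in(0,\infty]$.
\item For $k=0,1,\dots$:
\begin{enumerate}
\item Draw $i_k$ uniformly from $\{1,\dots,m\}$, independently of the past, and compute $\ell_{i_k,k}$.
\item Let $x_{k+1}$ be any minimizer over $X$ of $\hat f_{k+1}(x)+\|x-x_k\|^2/(2t_k)$. Here
\[
\hat f_k=\sum_i\hat f_{k,i},\qquad \hat f_{k,i}=\max\{\ell_{i,u}: u<k,\ i_u=i\},
\]
and a model without cuts is $0$.
\end{enumerate}
\end{enumerate}
\end{algo}

This is \cite[Algorithm 2.2]{SGM} with unlimited memory and a random schedule, except that $t_k=\infty$ is allowed. Ties may be broken by an adversary who knows the past.

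Subgradients can be discontinuous, so we need to limit how many different answers the oracles can give.

\begin{assumption}\label{a2}
There is a set $Z\subset X$ with $|Z|\le\exp(\sqrt m)$ such that, for each $z\in X$, some $z'\in Z$ satisfies $|\ell_i^z-\ell_i^{z'}|\le\omega/m$ on $X$ for all $i$.
\end{assumption}

For the values of $m$ considered below, this holds in two basic cases. If all components have the same oracle, a volume argument gives $|Z|\le(1+2m)^{n+1}$. If each component is the maximum of at most $P\le\exp(m^{1/4})$ affine pieces and its oracle returns the first active piece, the answers are constant on each face of an arrangement of at most $mP^2/2$ hyperplanes. Then $|Z|\le(mP^2+1)^n$. Lagrangian duals of bounded mixed-integer linear programs are piecewise affine in this way.

\subsection{Convergence analysis}

In this subsection Assumptions \ref{a1} and \ref{a2} hold, $\tau\ge1$ is an integer, and
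\begin{equation}\label{hyp}
t_k\ge\frac{D^2}{2m\omega}\quad\text{for all }k,\qquad \log m\ge c\,\tau^{16}\,2^{10\sqrt{\log_2 n}},
\end{equation}
where $c$ is a large absolute constant.

The iterates do not change if we add constants to the components, or if we divide $f$ by $\omega$ and multiply the step sizes by $\omega$. We may therefore assume that $\omega=1$ and that all cuts take values in $[0,1]$ on $X$. Then, on $X$,
\[
0\le\hat f_{k,i}\le\hat f_{k+1,i}\le f_i\le1,\qquad \hat f_{k+1}\le\hat f_k+1 .
\]
Let $L_k=\min_X\hat f_k$. The first lemma is the only place where the step sizes matter.

\begin{lemma}\label{near}
For all $k$, we have $\hat f_k(x_k)\le L_k+2\sqrt m$.
\end{lemma}
\begin{proof}
Put $e_k=\hat f_k(x_k)-L_k$ and $\theta=m^{-1/2}$, and let $y$ minimize $\hat f_{k+1}$. Comparing $x_{k+1}$ with $(1-\theta)x_k+\theta y$ gives
\[
e_{k+1}\le(1-\theta)(e_k+1)+\theta^2D^2/(2t_k)\le(1-\theta)e_k+2 .
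\]
Since $e_0=0$, the claim follows by induction.
\end{proof}

This conclusion is invariant under affine changes of coordinates. By John's theorem \cite{Ball}, we may now assume that $X$ contains the unit ball and lies in the concentric ball of radius $n$. Every cut then has a gradient of norm at most $1/2$, and $X$ has a $1/m$-net of size at most $(3nm)^n$.

Let $\varepsilon$ be the largest power of two not exceeding $1/(c_0\tau^2)$, where $c_0$ is a large absolute constant chosen before $c$. Set
\[
h=\bigl\lceil\sqrt{\log_2(n+2)}\bigr\rceil,\quad R=2^h,\quad r=(R/\varepsilon)^4,\quad N=((n+1)r)^{rh},\quad Q=(R/\varepsilon)^8,\quad\delta=2^{-Q}.
\]
Then $R^h>n+1$, $\log(n+1)\le h^2=O(R)$ and $\log N=O((R/\varepsilon)^6)$. Let $\bar m$ be the largest power of two not exceeding $m$, and put $s_l=\bar m\,\delta^{3^l}$ for $0\le l\le h+1$. We have
\begin{equation}\label{par}
\delta^{1/100}\le\frac{\varepsilon}{e^\tau RN},\qquad \delta s_{h+1}\ge m^{9/10}.
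\end{equation}
The first inequality holds for large $c_0$. The second follows from \eqref{hyp}, because $3^hQ\le2^{10h}\varepsilon^{-8}$. Together they show that $n$, $e^\tau$ and $1/\varepsilon$ are at most $m^{1/1000}$.

The next lemma relates the cuts actually computed to averages over all components. Its proof is in the appendix. Put $\Delta=m^{4/5}$.

\begin{lemma}\label{samp}
With probability at least $1-1/m$, the following hold for all $x\in X$ and all $0\le a\le b\le2\tau m$ with $b-a\le m$.
\begin{enumerate}
\item $\displaystyle \hat f_b(x)-\hat f_a(x)=\sum_{a\le u<b}\avg_i\,(\ell_{i,u}(x)-\hat f_{u,i}(x))_++O(\Delta)$.
\item Let $F$ be the set of components not drawn before iteration $a$, and let $F'\subset F$ consist of those drawn exactly twice in $[a,b)$. Then $|F|\ge e^{-2\tau}m/2$ and
\[
\sum_{i\in F'}\hat f_{b,i}(x)=\frac{|F|}{m^2}\sum_{a\le u<u'<b}\avg_i\,\max\{\ell_{i,u}(x),\ell_{i,u'}(x)\}+O\Bigl(\Delta+\frac{(b-a)^3}{m^2}\Bigr).
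\]
\end{enumerate}
\end{lemma}

We work on this event, and the rest of the argument is deterministic. Fix one of the first $2\tau$ passes. Divide it into consecutive \emph{windows} of level $0$ and length $s_0$, ignoring a remainder of fewer than $\delta m$ iterations. For $l\le h$, divide each window of level $l$ into \emph{children} of level $l+1$ and length $s_{l+1}$.

Let $J'$ be a child of $J$, and let $J^-$ be the part of $J$ before $J'$. For an affine function $\varphi$, define
\[
\kappa(\varphi)=\min\Bigl\{\avg_{v\in J'}\varphi(x_v)_+,\ \avg_{v\in J'}\varphi(x_v)_-\Bigr\},\qquad
\dis_i(J')=\frac1{|J|^2}\sum_{u<u'\in J^-}\kappa(\ell_{i,u}-\ell_{i,u'}).
\]
The \emph{disorder} $\dis_i(J')$ measures how much the earlier cuts change their order as the iterate runs through $J'$. It is small for most components.

\begin{lemma}\label{order}
Every window $J'$ of positive level satisfies $\avg_i\dis_i(J')=O(e^{2\tau}\delta)$.
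\end{lemma}
\begin{proof}
Let $J^-=[a,b)$, $s=|J|$ and $\bar x=\avg_{v\in J'}x_v$. The linear functional
\[
\mathcal J(\psi)=\avg_{v\in J'}\psi(x_v)-\psi(\bar x)
\]
is nonnegative on convex functions, and $\mathcal J(\max\{\ell,\ell'\})=\kappa(\ell-\ell')$ for affine $\ell,\ell'$. For $v\in J'$, Lemma \ref{near} gives
\[
\hat f_b(x_v)\le\hat f_v(x_v)\le L_b+|J'|+2\sqrt m\le\hat f_b(\bar x)+|J'|+2\sqrt m .
\]
Hence $\sum_{i\in F'}\mathcal J(\hat f_{b,i})\le\mathcal J(\hat f_b)\le|J'|+2\sqrt m$. Apply $\mathcal J$ to Lemma \ref{samp}(2). Since $\Delta\le|J'|\le4s^3/m^2$, we obtain
\[
\frac{|F|s^2}{m^2}\avg_i\dis_i(J')=O(s^3/m^2).
\]
It remains to use $s\le\delta m$ and the bound on $|F|$.
\end{proof}

Thus, after sorting, the values of the earlier cuts at an iterate form a nearly monotone sequence. We need two facts about such sequences. Distances in the next lemma are in $L^2[0,1]$.

\begin{lemma}\label{mono}\
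\begin{enumerate}
\item Let $\psi:[0,1]\to[0,1]$ be measurable, and put $\iota(\psi)=\iint_{\theta<\theta'}(\psi(\theta)-\psi(\theta'))_+$. Then $\psi$ is within $\sqrt2\,\iota(\psi)^{1/4}$ of its nondecreasing rearrangement.
\item For each integer $d\ge0$ there are a subspace $U$ of dimension $d$ and a set $S$ of size at most $((d+1)r)^r$ such that every nondecreasing $\psi:[0,1]\to[0,1]$ is within $2((d+1)r)^{-1/2}$ of $S+U$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\psi^*$ be the rearrangement. The sets $\{\psi>y\ge\psi^*\}$ and $\{\psi^*>y\ge\psi\}$ have the same measure $p(y)$, and the first lies to the left of the second. So $\int_0^1p^2\le\iota(\psi)$, and
\[
\|\psi-\psi^*\|_2^2\le\|\psi-\psi^*\|_1=2\int_0^1p\le2\sqrt{\iota(\psi)} .
\]
(2) Write $\psi=\mathbb E\,1_{(\theta,1]}$ with a random $\theta\in[0,1]$. Round $\theta$ up to a positive multiple $\theta'$ of $1/((d+1)r)$, and round $\theta'$ up to a multiple $\theta''$ of $1/(d+1)$. Then
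\[
1_{(\theta,1]}=1_{(\theta,\theta']}+1_{(\theta',\theta'']}+1_{(\theta'',1]} .
\]
The first term has norm at most $((d+1)r)^{-1/2}$. The last lies in a fixed subspace $U$ of dimension $d$. The middle term takes at most $(d+1)r$ values and has squared norm at most $1/(d+1)$. The average of $r$ independent copies of it has mean squared distance at most $1/((d+1)r)$ from its expectation. Take $S$ to be the set of all possible such averages.
\end{proof}

The order in Lemma \ref{order} concerns earlier cuts, while progress depends on the cuts of the current window. The following lemma transfers information from the former to the latter. At each level it reduces the dimension of the iterates by a factor $R$, at the price of splitting them into finitely many classes.

\begin{lemma}\label{class}
For each $i$ one can discard some iterations, and split the remaining iterations of each window $J$ of level $h$ into at most $N$ classes, so that
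\begin{equation}\label{same}
|\ell_{i,u}(x_v)-\ell_{i,u}(x_w)|\le\varepsilon
\end{equation}
whenever $u\in J$ remains and $v,w$ belong to the same class of $J$. On average over $i$, the discarded fraction of the pass is $O(\varepsilon)$.
\end{lemma}
\begin{proof}
Fix $i$ and drop it from the notation. Identify $x$ with $(x,1)\in\mathbb R^{n+1}$ and $\ell_u$ with its coefficient vector. Then $\ell_u(x)=\ell_u^Tx$, $\|x\|\le n+1$ and $\|\ell_u\|^2\le2$. For a set $J$ of iterations, put
\[
G_J=\lambda I+\avg_{u\in J}\ell_u\ell_u^T,\qquad\lambda=\frac1{(n+1)^3r},
\]
so that $\lambda I\preceq G_J\preceq3I$.

At levels $1,\dots,h$, discard every window whose disorder exceeds $\sqrt\delta$ or which lies in the first $\varepsilon/R$ fraction of its parent. Descendants are discarded with it. By Lemma \ref{order}, Markov's inequality and \eqref{par}, this costs a fraction $O(\varepsilon)$ on average over $i$.

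Let $d_l=\lfloor(n+1)/R^l\rfloor$. To each remaining window $J$ of level $l\le h$ we attach a subspace $V_J$ of dimension at most $d_l$, a set $Y_J$ of size at most $((n+1)r)^{rl}$, and a matrix $E_J$, such that
\begin{equation}\label{inv}
x_v\in Y_J+V_J+\{E_Jz:\|z\|^2\le l\}\qquad\text{for all remaining }v\in J .
\end{equation}
At level $0$, take $V_J=\mathbb R^{n+1}$, $Y_J=\{0\}$ and $E_J=0$.

\emph{Passing to a child.} Let $J'$ be a remaining child of $J$, and let $J^+=J^-\cup J'$. Sort $u\in J^+$ by increasing $\avg_{v\in J'}\ell_u(x_v)$. For $y\in\mathbb R^{n+1}$, let $\psi_y$ be the step function on $[0,1]$ that takes the values $\ell_u^Ty$, in this order, on intervals of equal length. By the choice of the order,
\[
\avg_{v\in J'}\iota(\psi_{x_v})=\frac1{|J^+|^2}\sum_{u<u'\in J^+}\kappa(\ell_u-\ell_{u'})
\le\frac{R^2}{\varepsilon^2}\Bigl(\dis(J')+\frac{|J'|}{|J|}\Bigr)\le\frac{2R^2\sqrt\delta}{\varepsilon^2}.
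\]
Discard those $v\in J'$ with $\iota(\psi_{x_v})>\delta^{1/4}$. They form a fraction at most $\varepsilon/R$.

Give $\mathbb R^{n+1}$ the inner product defined by $G_{J^+}$. Then $\Phi(y)=(\psi_y,\sqrt\lambda\,y)$ is an isometry into $L^2[0,1]\oplus\mathbb R^{n+1}$, where the last summand is Euclidean. Take $S$ and $U$ from Lemma \ref{mono} with $d=d_{l+1}\le n$. Both $\sqrt2\,\delta^{1/16}$ and $\sqrt\lambda\,(n+1)$ are at most $((n+1)r)^{-1/2}$. So for each remaining $v\in J'$, the point $\Phi(x_v)$ is within
\[
\rho=4((d_{l+1}+1)r)^{-1/2}
\]
of $S+U$.

Let $T$ be the orthogonal projection onto $\Phi(V_J)$ followed by $\Phi^{-1}$. In our inner product, $T$ is a contraction and $\Pi=T\Phi$ is the orthogonal projection onto $V_J$. Let the columns of $B$ be an orthonormal basis of $V_J$ in this inner product. Then
\[
\Pi x_v\in TS+TU+\{\rho Bz:\|z\|\le1\}.
\]
Applying $I-\Pi$ to \eqref{inv} eliminates $V_J$. Adding the two relations shows that \eqref{inv} holds for $J'$ with
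\[
V_{J'}=TU,\qquad Y_{J'}=(I-\Pi)Y_J+TS,\qquad E_{J'}=\bigl[(I-\Pi)E_J,\ \rho B\bigr].
\]

\emph{The size of the error.} Put $e(J)=\tr(E_J^TG_JE_J)$, and $e(J)=0$ for discarded windows. Let $J_1,\dots,J_p$ be all the children of a remaining window $J$, in order. Define $\Pi_j$ and $B_j$ as above for each of them. For a linear map $P$ into $V_J$, put
\[
q_j(P)=\tr\bigl(E_J^T(I-P)^TG_{J_j}(I-P)E_J\bigr).
\]
A remaining child satisfies $e(J_j)=q_j(\Pi_j)+\rho^2\tr(B_j^TG_{J_j}B_j)$. The map $\Pi_j$ minimizes $q_1+\dots+q_j$. Induction on the number of terms therefore gives
\[
\sum_jq_j(\Pi_j)\le\sum_jq_j(\Pi_p)\le\sum_jq_j(0)=p\,e(J).
\]
Let $H_j$ be the quadratic form $G_{J_1}+\dots+G_{J_j}$ restricted to $V_J$. For $j\ge2$,
\[
\tr(B_j^TG_{J_j}B_j)=j\tr(I-H_j^{-1}H_{j-1})\le p\log\frac{\det H_j}{\det H_{j-1}} .
\]
The sum over $j>p\varepsilon/R$ is at most $p\,d_l\log(3R/(\lambda\varepsilon))=O(p\,d_lR/\varepsilon)$. Since $\rho^2d_l\le16R/r$, we conclude that
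\[
\avg_je(J_j)\le e(J)+O\bigl(R^2/(\varepsilon r)\bigr).
\]

\emph{The classes.} At level $h$ we have $V_J=\{0\}$, and the average of $e(J)$ is $O(hR^2/(\varepsilon r))$. Discard those $u\in J$ with $4h\|E_J^T\ell_u\|^2>\varepsilon^2$. By Markov's inequality, they form a fraction $O(h^2R^2/(\varepsilon^3r))=O(\varepsilon)$. Classify each remaining $v$ by an element of $Y_J$ that represents it in \eqref{inv}. The left side of \eqref{same} is then at most $2\sqrt h\,\|E_J^T\ell_u\|\le\varepsilon$.
\end{proof}

With few classes, almost any crossing in the current window has already occurred many times, and Lemma \ref{order} excludes it. Hence, of two nearby iterations, one produces a cut that is almost exact at the other.

\begin{lemma}\label{tour}
After discarding a further fraction $O(\varepsilon)$ on average over $i$, the following holds for each $i$ and each window $J'$ of level $h+1$. There is a relation $\to$ on the classes of its parent such that:
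\begin{enumerate}
\item for all classes $\alpha,\beta$, possibly equal, $\alpha\to\beta$ or $\beta\to\alpha$;
\item if $\alpha\to\beta$, then $\ell_{i,u}(x_v)\ge f_i(x_v)-7\varepsilon$ for all remaining $u\in\alpha\cap J'$ and $v\in\beta\cap J'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J$ be the parent, and put $e_{uv}=f_i(x_v)-\ell_{i,u}(x_v)\ge0$. If $v,w$ are in one class, then \eqref{same} gives
\[
f_i(x_v)=\ell_{i,v}(x_v)\le\ell_{i,v}(x_w)+\varepsilon\le f_i(x_w)+\varepsilon .
\]
By symmetry and \eqref{same}, $|e_{uv}-e_{uw}|\le2\varepsilon$ for $u$ in any class. In particular $e_{vw}\le2\varepsilon$. Choose a representative $w(\beta)$ of each class $\beta$, and set
\[
S_{\alpha\beta}=\{u\in\alpha:e_{u,w(\beta)}>5\varepsilon\}.
\]
Then $S_{\alpha\alpha}$ is empty. If $u\in S_{\alpha\beta}$ and $u'\in S_{\beta\alpha}$, then $\ell_{i,u}-\ell_{i,u'}$ is at least $\varepsilon$ at every iterate of $\alpha$ and at most $-\varepsilon$ at every iterate of $\beta$.

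Keeping these sets fixed, discard:
\begin{itemize}
\item every window $J'$ of level $h+1$ with $\dis_i(J')>\sqrt\delta$;
\item every set $\alpha\cap J'$ of size less than $\varepsilon|J'|/N$;
\item the first $\lceil\varepsilon|J|/N^2\rceil+s_{h+1}$ elements of every $S_{\alpha\beta}$, or all of them if there are fewer.
\end{itemize}
By Lemma \ref{order} and \eqref{par}, the cost is $O(\varepsilon)$.

Write $\alpha\to\beta$ if no remaining iteration of $J'$ lies in $S_{\alpha\beta}$. Property (2) follows at once. If (1) fails, then $S_{\alpha\beta}$ and $S_{\beta\alpha}$ each have at least $\varepsilon|J|/N^2$ elements in $J^-$, and each resulting pair has $\kappa\ge\varepsilon^2/N$. Thus $\dis_i(J')\ge\varepsilon^4/N^5>\sqrt\delta$. But then $J'$ was discarded, a contradiction.
\end{proof}

We can now bound the progress of the lower bound during the pass.

\begin{lemma}\label{fund}
For each pass $p<2\tau$, with $v$ ranging over that pass,
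\[
\frac{L_{(p+1)m}-L_{pm}}m\ge\frac14\Bigl(\avg_v\frac{f(x_v)-L_v}m\Bigr)^2-\frac1{\tau^2}.
\]
\end{lemma}
\begin{proof}
Let $J'$ have level $h+1$. Let $I=[a,b)$ be one of the intervals obtained by halving $J'$ exactly $j$ times, where $0\le j<Q$. Call its first and second halves $I_1$ and $I_2$. For $v\in I_2$, Lemmas \ref{near} and \ref{samp}(1) and the monotonicity of the models give
\begin{equation}\label{gain}
L_b-L_a\ge\hat f_v(x_v)-\hat f_a(x_v)-2\sqrt m\ge\sum_{u\in I_1}\avg_i\,(\ell_{i,u}(x_v)-\hat f_{v,i}(x_v))_+-O(\Delta).
\end{equation}
Fix $i$. Put $w_v=f_i(x_v)-\hat f_{v,i}(x_v)\in[0,1]$ if $v$ remains, and $w_v=0$ otherwise. Define measures on the classes by
\[
\mu_1(\alpha)=\avg_{v\in I_1}w_v1_{v\in\alpha},\qquad\mu_2(\alpha)=\avg_{v\in I_2}w_v1_{v\in\alpha},\qquad\mu=\frac{\mu_1+\mu_2}2 .
\]
Lemma \ref{tour}(1) gives $\sum_{\alpha\to\beta}\mu(\alpha)\mu(\beta)\ge\|\mu\|_1^2/2$. Together with Lemma \ref{tour}(2), this yields
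\begin{align}
\avg_{u\in I_1,\,v\in I_2}(\ell_{i,u}(x_v)-\hat f_{v,i}(x_v))_+
&\ge\sum_{\alpha\to\beta}\mu_1(\alpha)\mu_2(\beta)-7\varepsilon\notag\\
&\ge\frac12\Bigl(\avg_{v\in I}w_v\Bigr)^2-\|\mu_1-\mu_2\|_1-7\varepsilon.\label{pair}
\end{align}

The two measures are close at a typical scale. To see this, choose $v$ uniformly in $J'$. Label it by its class with probability $w_v$, and by a blank otherwise. The mutual information between the label and the first $Q$ binary digits of the position of $v$ is at most $\log(N+1)$. Given $v\in I$, the next digit carries information at least $\|\mu_1-\mu_2\|_1^2/8$ about the label, by Pinsker's inequality. By the chain rule, the average of $\|\mu_1-\mu_2\|_1$ over $j$ and $I$ is at most $\sqrt{8\log(N+1)/Q}=O(\varepsilon)$.

Average \eqref{gain} over $v\in I_2$ and insert \eqref{pair}. Here $|I_1|=|I|/2$, and $\Delta/|I|\le\varepsilon$ by \eqref{par}. For each $j$, sum over the intervals $I$ in the pass, so that the left sides telescope. Then average over $j$ and apply Jensen's inequality. The discarded iterations, the remainder of the pass and the error in Lemma \ref{near} each contribute $O(\varepsilon)$. This proves the claim with $O(\varepsilon)$ in place of $1/\tau^2$, which suffices for large $c_0$.
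\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $c$ with the following property. Let Assumptions \ref{a1} and \ref{a2} hold, let $\tau\ge1$ be an integer, and suppose that \eqref{hyp} holds. Then, with probability at least $1-1/m$, Algorithm \ref{alg1} satisfies
\[
\avg_{\tau m\le k<2\tau m}f(x_k)-f^*\le\frac{7m\omega}\tau .
\]
In particular, this holds when $t_k=\infty$ for all $k$.
\end{theorem}
\begin{proof}
Put $A_p=(f^*-L_{pm})/m\in[0,1]$, a nonincreasing sequence. Let $B_p$ be the average of $(f(x_k)-f^*)/m$ over pass $p$. Lemma \ref{fund} gives
\[
A_p-A_{p+1}\ge\tfrac14(A_{p+1}+B_p)^2-\tau^{-2}.
\]
If $A_\tau>3/\tau$, then for $p<\tau$ we have $A_p\ge A_{p+1}+A_{p+1}^2/8$, and hence $1/A_{p+1}-1/A_p\ge1/9$. So $A_\tau\le9/\tau$ in every case. Summing the displayed inequality over $\tau\le p<2\tau$ gives $\avg_pB_p^2\le40/\tau^2$. Thus $\avg_pB_p\le7/\tau$.
\end{proof}

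A single function $f$ can be written as the sum of $m$ copies of $f/m$. This leaves $m\omega$ unchanged and ensures Assumption \ref{a2}. The unregularized method therefore minimizes any such function to relative accuracy $\eta\in(0,1)$ with
\[
\exp\bigl(O(\eta^{-16}\,2^{10\sqrt{\log_2n}})\bigr)
\]
evaluations, which is $\exp(n^{o(1)})$ for fixed $\eta$.

\subsection{Other schedules}

Call a schedule, with any number of components per iteration, \emph{sweeping} if no component ever has two cuts while another has none. The full-step and cyclic schedules are sweeping. So is the permutation schedule used in the experiments of \cite{SGM}. The next result adapts the example in \cite[Section 3.3.2]{Nesterov}.

\begin{proposition}\label{lower}
For all $n\ge3$ and $m\ge1$ there is an instance with identical components such that the following holds. For every sweeping schedule, with $t_k=\infty$ and no deletion of cuts, ties can be broken so that $f-f^*\ge m\omega/24$ on the convex hull of the first $\exp((n-2)/162)$ iterates.
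\end{proposition}
\begin{proof}
Let $X=\{(y,z)\in\mathbb R\times\mathbb R^{n-1}:|y|\le1,\ \|z\|\le1\}$ and
\[
f_i(y,z)=\max\{|y|,\ 12\|z\|-5\}.
\]
The oracle returns a cut $\pm y$ whenever one is active. We have $f^*=0$ and may take $\omega=24$. Start at $(1,e_1/2)$.

While some model is empty, the total model is a multiple of $y$. So one of the points $(\pm1,e_1/2)$ is a minimizer, and we choose it. At the end of this phase every component has a cut $y$ or $-y$.

On the unit sphere of $\mathbb R^d$, a cap $\{u:u^Tu'\ge s\}$ with $\|u'\|=1$ and $s\ge0$ has normalized measure at most $e^{-ds^2/2}$ \cite{Ball}. A maximal family of unit vectors $u_j\in\mathbb R^{n-2}$ with pairwise inner products at most $1/9$ therefore has at least $\exp((n-2)/162)$ members. The unit vectors $z_j=(1/2,\sqrt3\,u_j/2)$ have pairwise inner products at most $1/3$. The cut at $(y,z_j)$ is $12z_j^Tz-5$, which is at most $-1$ at every other $z_l$.

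In each later iteration, choose an unused $z_l$, and choose $y$ to minimize the model formed from the cuts $\pm y$ alone. The other cuts do not raise the model at $(y,z_l)$, so this point is a minimizer. The first coordinate of $z$ is $1/2$ at all iterates, and hence $f\ge m$ on their convex hull.
\end{proof}

For a suitable $m=\exp(n^{o(1)})$, sampling with replacement beats this error within $400$ passes. Sweeping schedules can need $\exp(\Omega(n))$ passes on the same instance.

\section{A polynomial variant}\label{s3}

The large threshold in \eqref{hyp} comes from directions along which cuts keep their order. Random vertical shifts remove these directions. Shifting downwards keeps the model a valid lower bound.

\subsection{Algorithm}

Each affine piece of the models below is a convex combination of cuts minus a nonnegative constant, which we call its \emph{shift}.

\begin{algo}\label{alg2}\
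\begin{enumerate}
\item Choose $q\in(0,1]$, and let each $\hat f_{0,i}$ be one cut of $f_i$.
\item For $k=0,1,\dots$:
\begin{enumerate}
\item Let $x_k$ be any minimizer of $\hat f_k=\sum_i\hat f_{k,i}$ over $X$, with value $L_k$. For each $i$, take a convex combination $\sigma_{k,i}$ of the pieces of $\hat f_{k,i}$ active at $x_k$, such that $x_k$ minimizes $\sum_i\sigma_{k,i}$ over $X$.
\item Draw $i=i_k$ uniformly and compute $\ell_{i,k}$. Let $a_k$ be $\sigma_{k,i}$ with its shift removed.
\item With probability $1-q$, let $\hat f_{k+1,i}$ be the maximum of $\ell_{i,k}$ and any subset of the earlier cuts of $f_i$. Otherwise, draw $\xi_k$ uniformly from $[0,2\omega]$ and let
\[
\hat f_{k+1,i}=\max\{a_k-\omega,\ \ell_{i,k}-\xi_k\}.
\]
Leave the other models unchanged.
\end{enumerate}
\end{enumerate}
\end{algo}

The weights in $\sigma_{k,i}$ are the optimal multipliers of the master problem, so $\sigma_{k,i}$ is the usual aggregate cut. All draws are independent. Ties and deletions may be decided by any rule based on the past. In particular, two pieces per component suffice. If $X$ is a polyhedron, each master problem is a linear program, and $L_k\le f^*$ always holds.

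\subsection{Convergence analysis}

Only Assumption \ref{a1} is needed. Normalize the cuts and the coordinates as in Section \ref{s2}, and put $\Lambda=\log(2nm)$. Define
\[
M_k=\sigma_{k,i_k}+\sum_{i\ne i_k}\hat f_{k,i},\qquad\varphi_k=\ell_{i_k,k}-a_k,\qquad\gamma_k=\nabla\varphi_k .
\]
Then $|\varphi_k|\le1$ on $X$ and $\|\gamma_k\|\le1$. Since $\sum_i\sigma_{k,i}\le M_k\le\hat f_k$, the point $x_k$ minimizes $M_k$ with value $L_k$. Let $y_k$ minimize $M_k+\varphi_k$ over $X$, and put $z_k=\varphi_k(x_k)-\varphi_k(y_k)$. Then
\begin{equation}\label{flat}
0\le M_k(y_k)-M_k(x_k)\le z_k\le2 .
\end{equation}
The number $z_k$ bounds the progress lost through instability.

\begin{lemma}\label{step}
$\mathbb E[L_{k+1}-L_k]\ge\mathbb E[f(x_k)-L_k]/m-q-\mathbb Ez_k$.
\end{lemma}
\begin{proof}
Write $i=i_k$, and set $\xi_k=0$ when no shift is drawn, so that $\mathbb E\xi_k=q$. We have $\hat f_{k+1}\ge M_k+\ell_{i,k}-\sigma_{k,i}-\xi_k$. The right side differs from $M_k+\varphi_k$ by a constant, so it is minimized at $y_k$. Hence
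\[
L_{k+1}\ge L_k+f_i(x_k)-\hat f_{k,i}(x_k)-z_k-\xi_k .
\]
Now take expectations.
\end{proof}

In expectation, a shifted model is quadratic in $\varphi_k$. This makes the potential argument of \cite{HAK} available, once we account for sampling error and for the replacement of models.

\begin{lemma}\label{stab}
The average of $\mathbb Ez_k$ over any pass is $O(n\Lambda/\sqrt{qm})$.
\end{lemma}
\begin{proof}
Let $\mathcal A_k=\{u<k:i_u\notin\{i_{u+1},\dots,i_k\}\}$. The models created in these iterations are summands of $M_k$. Put
\[
H_k=n^{-2}I+\sum_{u\in\mathcal A_k}\gamma_u\gamma_u^T,\qquad\nu_k=\gamma_k^TH_k^{-1}\gamma_k .
\]

Fix $x,y\in X$. If iteration $u$ creates a shifted model $\psi$, let
\[
W_u=\tfrac12(\psi(x)+\psi(y))-\psi\bigl(\tfrac12(x+y)\bigr)\in[0,1].
\]
Otherwise let $W_u=0$. Averaging a shifted model over $\xi_u$ gives $a_u-1+(\varphi_u+1)^2/4$. Condition on the whole sequence of component indices, which fixes $\mathcal A_k$. Given also the earlier coin tosses and shifts, $W_u$ has mean
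\[
\bar W_u=q\,(\gamma_u^T(x-y))^2/16 .
\]
Since $e^{-w}\le1-w/2$ on $[0,1]$, we obtain $\mathbb E\exp\sum_{u\in\mathcal A_k}(\bar W_u/2-W_u)\le1$.

Apply Markov's inequality and a union bound over pairs from a $1/m$-net of $X$. There are at most $m$ summands, each $O(1)$-Lipschitz in $(x,y)$. Hence, with probability at least $1-1/m$,
\[
\sum_{u\in\mathcal A_k}\bar W_u\le2\sum_{u\in\mathcal A_k}W_u+O(n\Lambda)\qquad\text{for all }x,y\in X .
\]
At $(x_k,y_k)$, the sum on the right is at most $1$. This follows from \eqref{flat}, because all summands of $M_k$ are convex and $x_k$ minimizes $M_k$. Thus $(x_k-y_k)^TH_k(x_k-y_k)=O(n\Lambda/q)$. The Cauchy--Schwarz inequality and $z_k\le2$ now give
\begin{equation}\label{zz}
\mathbb Ez_k^2\le O(n\Lambda/q)\,\mathbb E\log(1+\nu_k)+4/m .
\end{equation}

Adding $\gamma_k\gamma_k^T$ to $H_k$ gives a matrix $H_k^+$ and increases the log-determinant by $\log(1+\nu_k)$. The matrix $H_{k+1}$ is obtained from $H_k^+$ by removing the term belonging to component $i_{k+1}$, if there is one. Given the past, each term is removed with probability $1/m$.

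Removing $\gamma_u\gamma_u^T$ lowers the log-determinant by $-\log(1-b_u)$, where $b_u=\gamma_u^T(H_k^+)^{-1}\gamma_u$. We have $\sum_ub_u\le n$ and $b_u\le n^2/(1+n^2)$. By convexity, $-\log(1-b_u)\le2b_u\log(1+n^2)$. So the expected decrease per iteration is $O(n\Lambda/m)$.

Finally, $n^{-2}I\preceq H_k\preceq(m+1)I$, so $\log\det H_k$ stays in an interval of length $O(n\Lambda)$. The sum of $\mathbb E\log(1+\nu_k)$ over a pass is therefore $O(n\Lambda)$. Combine this with \eqref{zz} and Jensen's inequality.
\end{proof}

\begin{theorem}\label{poly}
Let Assumption \ref{a1} hold. For all $m$, $n$ and $q\in(0,1]$, and every pass $p\ge0$, Algorithm \ref{alg2} satisfies
\[
\avg_{pm\le k<(p+1)m}\mathbb E[f(x_k)-L_k]\le m\omega\Bigl(e^{-p}+O\Bigl(q+\frac{n\log(2nm)}{\sqrt{qm}}\Bigr)\Bigr).
\]
\end{theorem}
\begin{proof}
Put $A_k=\mathbb E[f^*-L_k]/m$ and $\Gamma_k=\mathbb E[f(x_k)-L_k]/m$. Then $\Gamma_k\ge A_k\ge0$ and $A_0\le1$. Lemma \ref{step} reads
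\[
m(A_k-A_{k+1})\ge\Gamma_k-q-\mathbb Ez_k .
\]
By Lemma \ref{stab}, the average of $q+\mathbb Ez_k$ over each pass is at most some $\zeta=O(q+n\Lambda/\sqrt{qm})$. Using $\Gamma_k\ge A_k$ gives $A_{(p+1)m}\le A_{pm}/e+\zeta$, and so $A_{pm}\le e^{-p}+2\zeta$. Summing the displayed inequality over pass $p$ gives $\avg_k\Gamma_k\le A_{pm}+\zeta$.
\end{proof}

Take $q=\eta\in(0,1)$. If $m\ge n^2\Lambda^2/\eta^3$, the expected relative gap is $O(\eta)$ after $O(\log(2/\eta))$ passes. If $m$ is smaller, first split each component into equal copies. In both cases the number of component evaluations is
\[
O\Bigl(\Bigl(m+\frac{n^2}{\eta^3}\log^2\frac{2n}\eta\Bigr)\log\frac2\eta\Bigr).
\]

\section{Conclusion}\label{s4}

Incremental evaluation can take the place of regularization in the cutting-plane method. With sampling with replacement and enough components, the number of passes does not depend on the dimension. With sweeping schedules it can be exponential. Random downward shifts give a polynomial bound with limited memory.

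The threshold \eqref{hyp} is far beyond practical sizes. Theorem \ref{main} thus establishes the stabilizing effect suggested in \cite{SGM}, but it does not account for the running times reported there, which used regularization, permutations and $200$ components. We do not know whether Algorithm \ref{alg1} has a polynomial threshold, or whether Assumption \ref{a2} can be dropped.

\begin{thebibliography}{99}\small
\bibitem{Ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{CG} E. W. Cheney and A. A. Goldstein. Newton's method for convex programming and Tchebycheff approximation. \emph{Numer. Math.} 1, 1959.
\bibitem{Dong} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.
\bibitem{DT} Y. Drori and M. Teboulle. An optimal variant of Kelley's cutting-plane method. \emph{Math. Program.} 160, 2016.
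\bibitem{ES} G. Emiel and C. Sagastiz\'abal. Incremental-like bundle methods with application to energy planning. \emph{Comput. Optim. Appl.} 46, 2010.
\bibitem{FKT} U. Feige, T. Koren and M. Tennenholtz. Chasing ghosts: competing with stateful policies. \emph{FOCS}, 2014.
\bibitem{HAK} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Mach. Learn.} 69, 2007.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{KV} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.} 71, 2005.
\bibitem{Kelley} J. E. Kelley. The cutting-plane method for solving convex programs. \emph{J. SIAM} 8, 1960.
\bibitem{Kiwiel} K. C. Kiwiel. Efficiency of proximal bundle methods. \emph{J. Optim. Theory Appl.} 104, 2000.
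\bibitem{LJSP} S. Lacoste-Julien, M. Jaggi, M. Schmidt and P. Pletscher. Block-coordinate Frank--Wolfe optimization for structural SVMs. \emph{ICML}, 2013.
\bibitem{LNN} C. Lemar\'echal, A. Nemirovskii and Y. Nesterov. New variants of bundle methods. \emph{Math. Program.} 69, 1995.
\bibitem{Mairal} J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. \emph{SIAM J. Optim.} 25, 2015.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem{Nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{SGM} N. Sugishita, A. Grothey and K. McKinnon. Incremental cutting-plane method and its application. arXiv preprint, 2021.
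\bibitem{vAF} W. van Ackooij and A. Frangioni. Incremental bundle methods using upper models. \emph{SIAM J. Optim.} 28, 2018.
\end{thebibliography}

\appendix
\section{Sampling estimates}

\begin{proof}[Proof of Lemma \ref{samp}]
We use two standard bounds \cite{Hoeffding,McD}. A sum of at most $m$ adapted variables in $[0,1]$ differs from the sum of their conditional means by more than $\Delta$ with probability at most $2\exp(-2\Delta^2/m)=2\exp(-2m^{3/5})$. The same bound holds for the deviation from its mean of a sum of at most $m$ numbers in $[0,1]$ sampled without replacement.

The sums below have parameters $x,z,z'\in X$. Replace $x$ by a point of a $1/m$-net, and replace $z,z'$ by their representatives in $Z$. This changes each sum by $O(1)$. We therefore need only $O((\tau m)^2\exp(3\sqrt m))$ applications of the bounds, and all of them succeed with probability at least $1-1/(2m)$.

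Part (1) is the first bound applied to $\hat f_{u+1}(x)-\hat f_u(x)$.

For part (2), the expected number of components missed by all $2\tau m$ draws is $m(1-1/m)^{2\tau m}\ge\frac23e^{-2\tau}m$. Changing one draw changes this number by at most one. By the bounded differences inequality \cite{McD}, it is at least $e^{-2\tau}m/2$, except with probability at most $\exp(-e^{-4\tau}m/(36\tau))\le1/(2m)$. This bounds $|F|$ for every $a$.

Write $\psi_i(z,z')=\max\{\ell_i^z(x),\ell_i^{z'}(x)\}$. Given its size, $F$ is a uniformly random set. Hence, for all $x,z,z'$,
\[
\sum_{i\in F}\psi_i(z,z')=|F|\avg_i\psi_i(z,z')+O(\Delta).
\]
For $u\ge a$, the variable $1_{i_u\in F}\,\psi_{i_u}(x_u,z')$ has conditional mean $m^{-1}\sum_{i\in F}\psi_i(x_u,z')$. So, for all $x,z'$ and all $u'\in[a,b)$,
\begin{equation}\label{first}
\sum_{a\le u<u'}1_{i_u\in F}\,\psi_{i_u}(x_u,z')=\frac{|F|}m\sum_{a\le u<u'}\avg_i\psi_i(x_u,z')+O(\Delta).
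\end{equation}

Let $s=b-a$. Let $n_2$ and $n_3$ count the iterations in $[a,b)$ whose component has already been drawn in this interval at least once and at least twice, respectively. The corresponding conditional probabilities are at most $s/m$ and $n_2/m$. Therefore
\[
n_2\le s^2/m+\Delta,\qquad n_3\le s^3/m^2+2\Delta .
\]

For $u'\in[a,b)$, let $Y_{u'}=\hat f_{u'+1,i_{u'}}(x)$ if iteration $u'$ is the second draw of a member of $F$, and $Y_{u'}=0$ otherwise. The sum of these variables differs from $\sum_{i\in F'}\hat f_{b,i}(x)$ by at most $n_3$. The conditional mean of $Y_{u'}$ is
\[
\frac1m\sum_{a\le u<u'}1_{i_u\in F}\,\psi_{i_u}(x_u,x_{u'})+O(n_2/m),
\]
where the error accounts for components already drawn more than once. Insert \eqref{first} with $z'=x_{u'}$, sum over $u'$, and apply the first bound to the variables $Y_{u'}$. The total error is $O(\Delta+n_3+sn_2/m)=O(\Delta+s^3/m^2)$.
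\end{proof}

\end{document}
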